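\documentclass[letterpaper, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{One-Shot Broadcast Joint Source-Channel Coding without the Poisson Matching Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the one-shot bound of Rowan, Phan and Khisti for sending a source over $K$ independent copies of a channel, when at least one decoder must meet a distortion constraint.
As in their work, the alphabets are standard Borel and the information densities are assumed to exist.
The original proof rests on a list version of the Poisson matching lemma.
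Ours gives each reconstruction symbol one codeword and one exponential clock, compares the earliest clock inside the distortion ball with the clocks outside it, and applies Jensen's inequality.
For a finitely supported reconstruction distribution, this yields the bound with the ball probability $\rho$ improved to $\rho/(1-\rho)$.
The law of large numbers then gives the original bound, without loss, for every reconstruction distribution.
The same inequality for exponential variables proves their bounds for side information and for hybrid codebooks.
All of our codebooks are finite.
\end{abstract}

\section{Introduction}\label{sec:intro}
A joint source-channel code maps a source symbol $W$ to a channel input $X$, with the aim that $W$ can be reconstructed from the channel output to within distortion $D$ \cite{kostina2013}.
Rowan, Phan and Khisti \cite{rowan2026} studied a one-shot broadcast form of this joint source-channel coding (JSCC) problem, in which $K$ decoders observe $X$ through separate channels and one good reconstruction is enough.
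Their main theorem shows that giving the decoders disjoint codebooks puts a factor of $K$ into the single-user bound of Li and Anantharam \cite[Th.~4]{li2021}.
They call this factor the \emph{codebook diversity gain}.

The proof in \cite{rowan2026} extends the \emph{Poisson matching lemma} (PML) of \cite{li2021} to a conditional list version.
It draws an infinite codebook from a marked Poisson process, transforms the process by the mapping theorem, conditions on the first arrival, thins the remaining points and integrates their intensity over a region of competitors.
One could instead deduce the theorem from \cite[Th.~4]{li2021} by treating the identity of a decoder as an extra noiseless channel input, but this leaves the work inside the PML.
A recent extension of the single-user bound to unknown channels also goes through the PML \cite{mahmood2026a}.

The observation behind this paper is that no matching lemma is needed, because a decoder succeeds on \emph{any} point of the distortion ball.
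We give each reconstruction symbol $z$ a single codeword and an exponential clock of rate $P_Z(z)$, and let the encoder use the earliest clock in the ball.
That clock is exponential with rate equal to the mass of the whole ball, and it is independent of all the data attached to symbols outside the ball.
The success probability is therefore bounded below by a ratio of rates, to which Jensen's inequality applies.
The resulting bound is slightly better than required, and this slack lets us replace a general $P_Z$ by a finite sample at no cost.

The ingredients have precedents.
The code keeps the random labels of \cite{rowan2026} and the biased likelihood decoder of \cite{li2021}.
Averaging the competing codewords in a denominator by Jensen's inequality is the technique of Yassaee, Aref and Gohari \cite{yassaee2013}.
Shared exponential clocks are a familiar way to prove matching bounds on discrete alphabets \cite{angel2019,daliri2024,liu2024}, including for lists \cite{rowan2025}.
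For side information we use the finite iid codebook of Phan, Khisti and Louizos \cite{phan2024}, whose importance matching lemma carries a correction factor that is controlled under extra assumptions on the density ratios.
Finally, for one decoder and block erasure channels, our sharper expression \eqref{eqn:sharp} was obtained by Mahmood \cite[Th.~1, Prop.~2]{mahmood2026b} as the exact error probability of a different random code.
Our contribution is the short direct argument for general sources and channels.
It uses no coding theorem or matching lemma from these works.

\section{Problem Setup}\label{sec:setup}
The model is that of \cite{rowan2026}.
An encoder $f : \mc{W} \to \mc{X}$ observes $W \sim P_W$ and transmits $X = f(W)$.
Given $X$, the outputs $Y_1, \ldots, Y_K$ are iid with law $P_{Y \mid X}(\cdot \mid X)$, and decoder $k$ produces $\hat{Z}_k = g_k(Y_k) \in \mc{Z}$.
For a distortion measure $d : \mc{W} \times \mc{Z} \to \mathbb{R}_{\geq 0}$, write $\mc{B}_D(w) = \{ z : d(w,z) \leq D \}$.
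The error probability of the code is
\begin{equation}
    P_e = \Pr[\hat{Z}_k \notin \mc{B}_D(W) \text{ for all } k].
\end{equation}
In the variant with side information, $\hat{Z}_k = g_k(Y_k, T_k)$.
Here $T_1, \ldots, T_K$ are iid with law $P_{T \mid W}(\cdot \mid W)$ given $W$, and are independent of the channel noise.

All alphabets are standard Borel and all maps are measurable.
As in \cite{rowan2026}, we assume that every information density below exists.
For instance, given an input distribution $P_X$,
\begin{equation}
    \ell(x,y) = 2^{\iota_{X;Y}(x;y)} = \frac{dP_{X,Y}}{d(P_X \times P_Y)}(x,y),
\end{equation}
of which we fix a finite version.
For $(X,Y) \sim P_X P_{Y \mid X}$, almost surely
\begin{equation}\label{eqn:density}
    \ell(X,Y) > 0 \quad \text{and} \quad \int \ell(x,Y) \, P_X(dx) = 1.
\end{equation}
Ties in an $\argmin$ or $\argmax$ are broken by a fixed order.

\section{Main Results}\label{sec:results}
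\subsection{One-Shot Achievability with Disjoint Codebooks}
The first assertion below is the main theorem of \cite{rowan2026}.
The second is the refinement through which we prove it.

\begin{theorem}\label{thm:main}
Fix $P_X$ and $P_Z$, put $\rho(w) = P_Z(\mc{B}_D(w))$ and let $(W,X,Y) \sim P_W \times P_X P_{Y \mid X}$.
Some code for $K$ decoders, with a finite codebook, satisfies
\begin{equation}\label{eqn:main}
    P_e \leq \E\bigl[ \bigl( 1 + K \rho(W) 2^{\iota_{X;Y}(X;Y)} \bigr)^{-1} \bigr].
\end{equation}
Moreover, for every $\varepsilon > 0$ some such code satisfies
\begin{equation}\label{eqn:sharp}
    P_e \leq \E\biggl[ \frac{1 - \rho(W)}{1 - \rho(W) + K \rho(W) 2^{\iota_{X;Y}(X;Y)}} \biggr] + \varepsilon,
\end{equation}
and one may take $\varepsilon = 0$ if $P_Z$ has finite support.
\end{theorem}

We also recover the Wyner-Ziv version \cite[Th.~2]{rowan2026}.

\begin{theorem}\label{thm:wz}
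Fix $P_X$, a kernel $P_{U \mid W}$ and a map $\phi : \mc{U} \times \mc{T} \to \mc{Z}$.
Let $(W,U,T,X,Y) \sim P_W P_{U \mid W} P_{T \mid W} \times P_X P_{Y \mid X}$ and
\begin{align*}
    G &= \ind\{ d(W, \phi(U,T)) \leq D \}, \\
    S &= \iota_{X;Y}(X;Y) + \iota_{U;T}(U;T) - \iota_{U;W}(U;W).
\end{align*}
Some code for $K$ decoders with side information, with a finite codebook, satisfies
\begin{equation}\label{eqn:wz}
    P_e \leq \E\bigl[ ( 1 + K G \, 2^{S} )^{-1} \bigr].
\end{equation}
\end{theorem}

The proofs are in Sections~\ref{sec:main_proof} and~\ref{sec:wz_proof}.
Each relies only on the lemma of Section~\ref{sec:lemma}.

\subsection{Specialization to Near-Lossless JSCC}
Taking $P_Z = P_W$ and $\varepsilon = 0$ in \eqref{eqn:sharp} gives the following.

\begin{corollary}\label{cor:lossless}
Let $W$ be uniform on $M \geq 2$ symbols, with Hamming distortion and $D = 0$.
For every $P_X$, some code satisfies
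\begin{equation}
    P_e \leq \E\bigl[ \bigl( 1 + K (M-1)^{-1} 2^{\iota_{X;Y}(X;Y)} \bigr)^{-1} \bigr].
\end{equation}
\end{corollary}

This has $M - 1$ where \cite[Cor.~1]{rowan2026} has $M$.
For $K = 1$ it is the channel coding bound of \cite{yassaee2013}.

\subsection{Baseline and Hybrid Strategies}
The hybrid scheme of \cite{rowan2026} lets groups of $L$ decoders share a sub-codebook.
Its bound follows from the proof of Theorem~\ref{thm:main} with the small change given in the Appendix.

\begin{theorem}\label{thm:hybrid}
Let $K = JL$ for positive integers $J$ and $L$, and fix $P_X$ and $P_Z$.
Without side information, some code with a finite codebook satisfies
\begin{equation}\label{eqn:hybrid}
    P_e \leq \E\Bigl[ \Bigl( 1 + J \rho(W) \max_{1 \leq k \leq L} 2^{\iota_{X;Y}(X;Y_k)} \Bigr)^{-1} \Bigr],
\end{equation}
where $Y_1, \ldots, Y_L$ are conditionally iid channel outputs for the input $X \sim P_X$, all independent of $W$.
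\end{theorem}

The case $J = 1$ is the baseline bound of \cite{rowan2026}.
The second-order results of that paper are derived from \eqref{eqn:main} and \eqref{eqn:hybrid}, and we do not revisit them.

\section{Exponential Race Lemma}\label{sec:lemma}
The following combines the textbook formula for competing exponential clocks with Jensen's inequality.

\begin{lemma}\label{lem:race}
Let $\tau_0, \ldots, \tau_n$ be independent exponential variables with rates $r_0, \ldots, r_n > 0$.
Let $(m_1, \ldots, m_n)$ be a vector of nonnegative integrable variables, independent of $(\tau_0, \ldots, \tau_n)$.
Then
\begin{equation}
    \Pr[\tau_j > m_j \tau_0 \text{ for all } j \geq 1] \geq \frac{r_0}{r_0 + \sum_{j \geq 1} r_j \E[m_j]}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\Lambda = \sum_{j \geq 1} r_j m_j$.
Given $\tau_0$ and the $m_j$, the event has probability $e^{-\Lambda \tau_0}$.
The average of this over $\tau_0$ is $r_0 / (r_0 + \Lambda)$, which is convex in $\Lambda$.
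\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main_proof}
For $\rho \in [0,1]$ and $s > 0$, write $h(\rho, s) = (1-\rho)/(1 - \rho + \rho s)$.

\emph{Finite support.}
Suppose first that $P_Z$ has finite support, and let $z$ range over that support.
For each $z$, independently draw a codeword $X_z \sim P_X$, a label $C_z$ uniform on $\{1, \ldots, K\}$ and an exponential clock $\tau_z$ of rate $P_Z(z)$.
The encoder transmits $X_{\tilde{Z}}$ and decoder $k$ outputs $\hat{Z}_k$, where
\begin{align}
    \tilde{Z} &= \argmin_{z \in \mc{B}_D(W)} \tau_z, \\
    \hat{Z}_k &= \argmax_{z} \frac{\ind\{ C_z = k \} \, \ell(X_z, Y_k)}{\tau_z}. \label{eqn:decoder}
\end{align}
If the ball misses the support, $\tilde{Z}$ is any fixed symbol in the support.

Condition on $W = w$ and suppose that $\rho = \rho(w) > 0$.
Let $(X, C, \tau)$ be the triple attached to $\tilde{Z}$, and let $Y = Y_C$.
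As a minimum of independent exponential variables, $\tau$ is exponential with rate $\rho$.
The encoder looks only at the clocks inside the ball, so $(X,Y) \sim P_X P_{Y \mid X}$, and the pair $(X,Y)$, the label $C$, the clock $\tau$ and the triples outside the ball are mutually independent.

Decoder $C$ gives $\tilde{Z}$ the score $\ell(X,Y)/\tau$.
It therefore outputs a point of the ball whenever every $z \notin \mc{B}_D(w)$ scores less, that is, whenever
\begin{equation}
    \tau_z > m_z \tau, \quad \text{where } m_z = \ind\{ C_z = C \} \frac{\ell(X_z, Y)}{\ell(X,Y)}.
\end{equation}
Given $(X,Y,C)$, each $m_z$ has mean $1/(K \ell(X,Y))$ by \eqref{eqn:density}, and the rates outside the ball sum to $1 - \rho$.
By Lemma~\ref{lem:race}, the conditional probability of success is at least
\begin{equation}
    \frac{\rho}{\rho + (1-\rho)/(K \ell(X,Y))} = 1 - h(\rho, K \ell(X,Y)).
\end{equation}
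When $\rho(w) = 0$, the error probability is trivially at most $h(0, \cdot) = 1$.
Thus the error probability averaged over the codebook is at most $\E[h(\rho(W), K \ell(X,Y))]$, and some fixed codebook does at least as well.
This is \eqref{eqn:sharp} with $\varepsilon = 0$.

\emph{General $P_Z$.}
Draw $N$ iid samples from $P_Z$, independently of $(W,X,Y)$, and let $\rho_N(w)$ be the fraction that lie in $\mc{B}_D(w)$.
By the law of large numbers and bounded convergence,
\begin{equation}
    \E[h(\rho_N(W), K \ell(X,Y))] \to \E[h(\rho(W), K \ell(X,Y))].
\end{equation}
Applying the finite case to the empirical distribution of a suitable sample therefore proves \eqref{eqn:sharp} for any $\varepsilon > 0$.

Finally, $h(\rho, s) \leq (1 + \rho s)^{-1}$, with strict inequality if $\rho > 0$.
Hence, if $\Pr[\rho(W) > 0] > 0$, then \eqref{eqn:sharp} with a small enough $\varepsilon$ implies \eqref{eqn:main}.
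Otherwise the right side of \eqref{eqn:main} equals one and any code will do. \hfill \IEEEQED

\section{Proof of Theorem~\ref{thm:wz}}\label{sec:wz_proof}
With side information, the encoder does not know which codewords would give a good reconstruction.
We therefore ask one codebook entry to win at both ends, which is again a single use of Lemma~\ref{lem:race}.
Put $a(u,w) = 2^{\iota_{U;W}(u;w)}$ and $b(u,t) = 2^{\iota_{U;T}(u;t)}$.
These satisfy the analogues of \eqref{eqn:density}.

Draw $N$ independent entries $(U_i, X_i, C_i, \tau_i)$ with independent components: $U_i \sim P_U$, $X_i \sim P_X$, a uniform label $C_i \in \{1, \ldots, K\}$ and an exponential clock $\tau_i$ of rate one.
The encoder transmits $X_i$ for the $i$ maximizing $a(U_i, W)/\tau_i$.
Decoder $k$ outputs $\phi(U_i, T_k)$ for the $i$ maximizing $\ind\{ C_i = k \} \, b(U_i, T_k) \ell(X_i, Y_k)/\tau_i$.

Let $\mc{E}_i$ be the event that $i$ is the unique maximizer at both the encoder and decoder $C_i$, and that $d(W, \phi(U_i, T_{C_i})) \leq D$.
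These events are disjoint and equally likely, and each implies success.
The average error probability $\bar{P}_e$ thus satisfies $1 - \bar{P}_e \geq N \Pr[\mc{E}_1]$.

Since $X_1$ is transmitted on $\mc{E}_1$, we may compute $\Pr[\mc{E}_1]$ as if $X_1$ were always transmitted.
Write $(U, X, C)$ for $(U_1, X_1, C_1)$ and $(T,Y)$ for $(T_C, Y_C)$.
Then $(W,T)$, $U$, $(X,Y)$ and $C$ are independent of one another, of the clocks and of the other entries.
Condition on them, and abbreviate $a = a(U,W)$, $b = b(U,T)$ and $\ell = \ell(X,Y)$.
When $ab\ell > 0$, entry $1$ beats entry $j$ at both ends exactly if $\tau_j > \max\{A_j, B_j\} \tau_1$, where
\begin{equation}
    A_j = \frac{a(U_j, W)}{a}, \quad B_j = \ind\{ C_j = C \} \frac{b(U_j, T) \ell(X_j, Y)}{b \ell}.
\end{equation}
Let $\mu$ be the conditional mean of $\max\{A_2, B_2\}$, which is a function of $(W,U,T,X,Y)$.
By Lemma~\ref{lem:race}, entry $1$ beats all the others with conditional probability at least $(1 + (N-1)\mu)^{-1}$.

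The law of $(W,U,T,X,Y)$ in the theorem has density $a$ with respect to the present one, and under it $ab\ell > 0$ almost surely.
Taking expectations under that law from now on, we obtain
\begin{equation}\label{eqn:wz_limit}
    1 - \bar{P}_e \geq \E\biggl[ \frac{N G}{a \, (1 + (N-1)\mu)} \biggr].
\end{equation}
By Fatou's lemma, the lower limit of the right side as $N \to \infty$ is at least $\E[G/(a\mu)]$.

It remains to bound $\mu$.
The conditional means of $A_2$ and $B_2$ are $1/a$ and $1/(Kb\ell)$.
We have $\max\{A_2, B_2\} \leq A_2 + B_2$, with strict inequality when both are positive, and this almost surely has positive conditional probability.
Indeed, $\ell(X_2, Y) > 0$ with positive probability by \eqref{eqn:density}.
Also, the set $\{ u : a(u,W) b(u,T) > 0 \}$ has positive $P_U$-measure, since it contains $U$ almost surely and the law of $U$ given $(W,T)$ is absolutely continuous with respect to $P_U$.
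Therefore, almost surely,
\begin{equation}
    a \mu < 1 + \frac{a}{K b \ell} = 1 + \frac{2^{-S}}{K}.
\end{equation}
If $\Pr[G = 1] > 0$, it follows that
\begin{equation}
    \E\biggl[ \frac{G}{a\mu} \biggr] > \E\biggl[ \frac{G}{1 + 2^{-S}/K} \biggr] = 1 - \E\bigl[ (1 + K G \, 2^S)^{-1} \bigr].
\end{equation}
So $\bar{P}_e$ satisfies \eqref{eqn:wz} for large $N$, and hence so does some fixed codebook.
If $\Pr[G = 1] = 0$, the right side of \eqref{eqn:wz} equals one. \hfill \IEEEQED

\section{Example}\label{sec:example}
To see the size of the refinement, consider sending one of $M \geq 2$ equally likely messages over $n$ uses of a binary symmetric channel with crossover probability $\delta \in (0,1)$.
With $\bar{\delta} = 1 - \delta$ and $P_X$ uniform on $\{0,1\}^n$, Corollary~\ref{cor:lossless} gives
\begin{equation}
    P_e \leq \sum_{t=0}^{n} \binom{n}{t} \delta^t \bar{\delta}^{n-t} \biggl( 1 + \frac{K \, 2^n \delta^t \bar{\delta}^{n-t}}{M-1} \biggr)^{-1}.
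\end{equation}
Relative to the corresponding formula in \cite{rowan2026}, this guarantees one more message at the same error probability.
For $K = 1$ and $\delta = 1/2$ it equals $1 - 1/M$, the exact optimum.
The numerical gain is small; its main use here is to supply the strict inequality in Section~\ref{sec:main_proof}.

\section{Conclusion}\label{sec:conclusion}
The codebook diversity bound follows from a race between the earliest clock inside the distortion ball and the clocks outside it.
The factor $K$ enters because a competing symbol carries the transmitted label with probability $1/K$.
Sampling handles general reconstruction distributions, and the same race inequality covers side information and shared sub-codebooks.

\appendices
\section{Proof of Theorem~\ref{thm:hybrid}}
Run the argument of Section~\ref{sec:main_proof} with labels uniform on $\{1, \ldots, J\}$, and with $\ind\{ C_z = \lceil k/L \rceil \}$ in place of the indicator in \eqref{eqn:decoder}.
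Among the $L$ decoders that use the transmitted label $C$, consider one whose output maximizes $\ell(X, Y_k)$, and call that output $Y$.
The pair $(X,Y)$ is still independent of $C$, of $\tau$ and of the triples outside the ball.
It satisfies \eqref{eqn:density} because each of the $L$ outputs does, and $\ell(X,Y)$ is distributed as $\max_{k \leq L} \ell(X, Y_k)$.
Each $m_z$ now has conditional mean $1/(J \ell(X,Y))$.
For finitely supported $P_Z$, Lemma~\ref{lem:race} therefore gives a code with
\begin{equation}
    P_e \leq \E\Bigl[ h\Bigl( \rho(W), J \max_{1 \leq k \leq L} \ell(X, Y_k) \Bigr) \Bigr].
\end{equation}
The sampling step and the final strict inequality in Section~\ref{sec:main_proof} use only that the second argument of $h$ is positive and finite.
They apply unchanged and give \eqref{eqn:hybrid}. \hfill \IEEEQED

\end{document}
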